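# A Regret Characterization of Gale-Shapley for Bandit Learning in Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandit learning for matching markets, $N$ players learn their preferences over $K$ arms, and each player's regret is measured against the arm that the Gale-Shapley (GS) rule would assign to it. Kong, Wang and Li bounded this regret by $O(N^2\log T/\Delta^2+K\log T/\Delta)$, where $T$ is the horizon and $\Delta$ is a preference gap. The number of arms is absent from the $1/\Delta^2$ term. We prove that this property characterizes GS. For $K\ge 3N^2$ and large $T$, every other strategy-proof and non-wasteful rule forces expected regret $\Omega(K/\Delta^2)$ on every algorithm, and regret $\Omega(K\log T/\Delta^2)$ with probability greater than $1/T$. Without strategy-proofness, we prove a dichotomy for all non-wasteful rules that ignore the arms ranked below a player's assignment. Either the rule admits tentative matchings that are never worse than its final one, and the bound above is attainable, or the regret is $\Omega(K/(N^4\Delta^2))$. The latter lower bound also holds for every benchmark that improves on the player-optimal stable matching, even for a single player at a single preference profile.

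## 1 Introduction

Labor markets, school admissions and advertising platforms assign participants to indivisible resources through a matching rule. The best known rule is deferred acceptance, due to Gale and Shapley [9]. Alternatives include top trading cycles (TTC), the Boston mechanism [2] and efficiency-adjusted deferred acceptance [11]. These rules are usually compared by their stability, efficiency and incentives, assuming that participants know their preferences.

When preferences must be learned from repeated matches, a rule also has a learning cost. Liu *et al.* [18] measured this cost for GS by each player's regret against its player-optimal stable arm. Zhang *et al.* [25] and Kong and Li [13] obtained $O(K\log T/\Delta^2)$ by exploring all arms before running GS. Kong, Wang and Li [14] interleaved exploration with the proposals and obtained

$$O\left(N^2\log T/\Delta^2+K\log T/\Delta\right). \tag{1}$$

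A player learning alone already pays the second term. So (1) says that the cost of competition stays bounded as the number of arms grows.

This paper asks which rules allow such a bound. To see the difficulty, consider TTC with three players. Both $p_1$ and $p_2$ want arm $a$, at which $p_3$ has top priority. Player $p_1$ has top priority at half of the other arms, and $p_2$ at the other half. If $p_3$'s favorite is one of these other arms, TTC gives $a$ to whoever has top priority there. Finding that favorite can take $K/\Delta^2$ rounds. The search is cheap for $p_3$, whose arms are nearly tied. Meanwhile the platform does not know whether $p_1$ or $p_2$ is owed $a$, and one of them may lose a constant in every round.

We show that such an obstruction is present in every strategy-proof and non-wasteful rule except GS. Our contributions are as follows.

- **A characterization of GS.** A strategy-proof and non-wasteful rule is either GS for some arm preferences, or it has expected regret $\Omega(K/\Delta^2)$ and high-probability regret $\Omega(K\log T/\Delta^2)$ (Theorem 6.1). The constants are absolute, however few the profiles at which the rule differs from GS.
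- **A dichotomy without incentive assumptions.** We identify a combinatorial property, *deferrability*, that yields (1) (Theorem 4.1). For non-wasteful rules that ignore the arms below a player's assignment, it is also necessary (Theorem 5.1).
- **Maximality of the usual benchmark.** No benchmark that improves on the player-optimal stable matching can be learned at rate (1) when $K$ is large (Corollary 5.3).

| | Benchmark | Regret bound |
|---|---|---|
| Zhang *et al.* [25], Kong and Li [13] | GS | $O(K\log T/\Delta^2)$ |
| Kong *et al.* [14] | GS | $O(N^2\log T/\Delta^2+K\log T/\Delta)$ |
| Sankararaman *et al.* [22] | serial dictatorship | $\Omega(N\log T/\Delta^2+K\log T/\Delta)$ |
| Lin [16] | TTC with $K=N$ | $O(N\log T/\Delta^2)$ |
| Theorem 4.1 | deferrable | $O(N^2\log T/\Delta^2+K\log T/\Delta)$ |
| Theorem 5.1 | regular and not deferrable, or improving on GS | $\Omega(K/(N^4\Delta^2))$ $*$ |
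| Theorem 6.1 | strategy-proof and not GS | $\Omega(K/\Delta^2)$ $*$ |

Table 1: Expected regret of a player. The rules in our results are non-wasteful, and the terms are defined in Sections 3 and 4. Bounds marked $*$ gain a factor $\log(1/\delta)$ for guarantees that hold with probability $1-\delta$. The definition of $\Delta$ varies among the earlier works. We use that of [14].

## 2 Related Work

Most work on bandits in matching markets fixes a stable matching as the benchmark. Liu *et al.* [18] observed that one player's small gap can impose regret of order $1/\Delta^2$ on another, and Sankararaman *et al.* [22] developed this into the lower bound in Table 1. For serial dictatorships, Wang and Li [23] match that bound, and Xu *et al.* [24] determine the attainable asymptotic regret vectors at instances with distinct top choices. Basu [3] gives an instance-dependent lower bound on the number of unstable rounds.

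Other benchmarks have been studied individually. Hosseini and Zhang [10] consider utilitarian and maximin objectives, and Lin [16] considers the core of a housing market. Lin *et al.* [17] show that under ties no lottery need give all players their best stable utility. Our lower bounds also rest on targets that cannot be met together. To our knowledge, no earlier work classifies matching rules by their regret.

Deferred acceptance has several axiomatic characterizations. Kojima and Manea [12] use non-wastefulness and monotonicity axioms. Ehlers and Klaus [5, 6] combine strategy-proofness with properties such as resource or population monotonicity. From this literature we borrow the ideas of reading priorities from two-player contests and of shortening rankings by strategy-proofness. Those theorems assume monotonicity and an outside option. We assume neither, and a rule may depend arbitrarily on the identities of uncontested arms. The regret bound has to supply what the axioms supply there. Corollary 5.3 is a statistical counterpart of the fact that no strategy-proof mechanism Pareto dominates deferred acceptance [1].

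## 3 Setting

There are $N\ge2$ players $p_1,\dots,p_N$ and a set $\mathcal K$ of $K>N$ arms. An *instance* $\mu$ specifies a mean $\mu_{i,a}\in(0,1]$ for each player and arm. Each player's means are distinct, so $\mu$ induces a *profile* $P=(P_1,\dots,P_N)$ of strict rankings.

In round $t$ a platform selects a partial matching $A(t)$. A matched player receives an independent 1-subgaussian reward with mean $\mu_{i,A_i(t)}$. An unmatched player receives $\mu_{i,\emptyset}=0$. Our lower bounds use Gaussian rewards of variance 1. They hold for a platform that sees all rewards and knows $T$ and $\Delta$, so they also hold for decentralized algorithms.

A *benchmark* $f$ names an arm $f_i(P)$ for each player at each profile. It is a *rule* if these $N$ arms are always distinct. The platform knows $f$ but not $\mu$. The regret of $p_i$ and its expectation are

$$R_i(T)=\sum_{t=1}^T\left(\mu_{i,f_i(P)}-\mu_{i,A_i(t)}\right),\qquad Reg_i(T)=\mathbb E[R_i(T)].$$

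Summands may be negative, and the platform is never required to play $f(P)$. A benchmark $f$ *dominates* $g$ if every player weakly prefers $f_i(P)$ to $g_i(P)$ at every $P$.

Let $\pi$ give each arm a strict ranking of the players. In the rule $\mathrm{GS}^\pi$, players propose to arms in order of preference, and each arm holds its best proposer so far. The outcome is the player-optimal stable matching [9], whatever the order of proposals [20]. For $f=\mathrm{GS}^\pi$, $Reg_i$ is the usual player-optimal stable regret.

**Definition 3.1.** The *head* $H_i(P)$ is the initial segment of $P_i$ that ends with $f_i(P)$. Write $\mu_{i,(s)}$ for the $s$-th largest mean of $p_i$, and define

$$\Delta_f(\mu)=\min_{i,\ s\le |H_i(P)|}\left(\mu_{i,(s)}-\mu_{i,(s+1)}\right),\qquad \Delta_N(\mu)=\min_{i,\ s\le N}\left(\mu_{i,(s)}-\mu_{i,(s+1)}\right).$$

For GS these are the two gaps used in [14].

**Definition 3.2.** A rule $f$ is

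- *non-wasteful* if every arm that a player prefers to its own is assigned to someone;
- *tail-invariant* if $f(P')=f(P)$ whenever each $P'_i$ begins with $H_i(P)$;
- *regular* if it is non-wasteful and tail-invariant;
- *strategy-proof* if no player can obtain an arm it prefers by changing only its own ranking.

Under a non-wasteful rule, the heads contain only the $N$ assigned arms. Each player therefore gets one of its first $N$ arms, and $\Delta_f\ge\Delta_N$. GS, TTC and the Boston mechanism are regular, since they pass over an arm only when it is taken and never read below a player's assignment. GS is strategy-proof [4, 21], as is TTC [2].

## 4 Deferred Search Algorithm for Deferrable Rules

This section isolates the property of GS behind (1). A *list profile* $L$ gives each player a possibly empty sequence $L_i$ of at most $N$ distinct arms. A profile $P$ *extends* $L$ if each $P_i$ begins with $L_i$. Player $p_i$ *claims* an arm $a\in L_i$ at $L$ if $f_i(P)=a$ for some extension $P$.

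**Definition 4.1.** A *tentative matching* for $L$ is a partial matching that matches players only within their own lists, and gives each player with a claim an arm at least as good as its best claim. A benchmark is *deferrable* if every $L$ has a tentative matching $F(L)$.

A player matched by $F(L)$ can stay there without regret while others learn. A player left unmatched knows that its benchmark arm lies outside its list, so it can afford to search the remaining arms.

Algorithm 1 follows the adaptive online GS algorithm of [14], with $F$ in place of the GS steps and phased elimination [8] for the searches. Let

$$n_q=\left\lceil 2\cdot4^q\log(4NKq^2/\delta)\right\rceil,$$

and let $\hat\mu^q_{i,a}$ be the average of the first $n_q$ rewards of $p_i$ on $a$. A searching player has a phase $q_i$ and a candidate set $S_i$. It *needs* an arm of $S_i$ if it has observed that arm fewer than $n_{q_i}$ times.

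**Algorithm 1** deferred search

```
Input: tentative matchings F, confidence δ.
1: Start with empty lists and no player searching.
2: for round t = 1, 2, ... do
3:   repeat Lines 4-5 until neither applies:
4:     if p_i is not searching and F_i(L) = ∅, start a search
         with S_i = {arms outside L_i} and q_i = 1;
5:     if p_i is searching and needs no arm, delete from S_i every
         arm whose phase-q_i estimate is more than 2·2^(-q_i) below
         the largest in S_i, and increase q_i by 1; if one arm
         remains, append it to L_i and end the search.
6:   In nondecreasing order of phase, each searching player takes
       an arm that it needs and that is still free, if there is one.
7:   Every other player p_i takes F_i(L), if it is still free.
8: end for
```

A player whose list has length $N$ always has a claim, so no list grows beyond that length.

### 4.1 Theoretical Results

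Write $\Lambda=\log\left(4NK\log_2^2(8/\Delta)/\delta\right)$.

**Theorem 4.1.** *Let $f$ be a non-wasteful deferrable rule and $\Delta=\Delta_f(\mu)$. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $i$ and $T$,*

$$R_i(T)\le 448N^2\Lambda/\Delta^2+192K\Lambda/\Delta .$$

*With $\delta=1/T$, it has $Reg_i(T)=O(N^2\log T/\Delta^2+K\log T/\Delta)$.*

**Proposition 4.2.** *For every $\pi$, GS and the Boston mechanism are deferrable.*

For GS, Theorem 4.1 recovers the centralized bound of [14]. The next statement is the explore-then-commit baseline of [13, 25], adapted to general rules.

**Proposition 4.3.** *For every regular rule there is an algorithm that, with probability at least $1-\delta$, has $R_i(T)\le192K\Lambda/\Delta^2$ for all $i$ and $T$, where $\Delta=\Delta_f(\mu)$.*

Neither algorithm needs to know $\Delta$. The proofs are in Appendix A.

## 5 Lower Bound beyond Deferrable Rules

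A rule can fail to be deferrable because of a few specific arms. One might hope to examine those arms first and recover (1). We show that this is impossible for regular rules.

### 5.1 Theoretical Results

**Theorem 5.1.** *Let $K\ge3N^2$ and $0<\Delta\le1/(100N^2)$. Let $f$ be a benchmark that dominates a regular rule $g$. Suppose that $f\ne g$ or that $g$ is not deferrable. For every $T$ and every algorithm, there is an instance with $\Delta_f(\mu)\ge\Delta_N(\mu)\ge\Delta$ on which the regret against $f$ satisfies*

$$\mathbb P\left(\max_iR_i(T)\ge\frac{T}{8N}\right)\ge\frac14\exp\left(-\frac{8N^3\Delta^2T}{K}\right).$$

*If $T\le K/(8N^3\Delta^2)$, this instance also has $\max_iReg_i(T)\ge T/(80N)$.*

Taking $T=\lfloor K/(8N^3\Delta^2)\rfloor$ gives expected regret $\Omega(K/(N^4\Delta^2))$. For $\delta<1/16$, taking $T=\lfloor K\log(1/\delta)/(16N^3\Delta^2)\rfloor$ gives regret $\Omega(K\log(1/\delta)/(N^4\Delta^2))$ with probability at least $\sqrt\delta/4>\delta$. The cases $f=g$ and $g=\mathrm{GS}^\pi$ yield the following, for the same range of $K$ and $\Delta$.

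**Corollary 5.2 (dichotomy).** *A regular rule that is deferrable can be learned with regret (1). Every other regular rule has worst-case expected regret $\Omega(K/(N^4\Delta^2))$ at some horizon.*

**Corollary 5.3 (maximality).** *Every benchmark that dominates $\mathrm{GS}^\pi$ and differs from it has worst-case expected regret $\Omega(K/(N^4\Delta^2))$ at some horizon.*

For example, Corollary 5.3 covers efficiency-adjusted deferred acceptance [11] whenever that rule differs from $\mathrm{GS}^\pi$.

**Key idea of the proof.** Append to each list an arm that appears in no other list, and let it act as an outside option. Applying $g$ then gives a candidate tentative matching. At a shortest list profile where a candidate fails, every claim is on the last arm of a list, and non-wastefulness makes the candidate use all listed arms. Any further claimant creates a shortage. We then show that the players involved in this shortage depend on outside options that can be hidden among $\Omega(K)$ nearly tied arms.

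## 6 Characterization of Gale-Shapley among Strategy-Proof Rules

The Boston mechanism shows that GS is not the only deferrable rule. Under strategy-proofness only GS remains. The next theorem does not assume tail-invariance and loses no factor of $N$.

### 6.1 Theoretical Results

**Theorem 6.1.** *Let $K\ge3N^2$ and $0<\Delta\le1/(8N)$. Let $f$ be a strategy-proof and non-wasteful rule that is not $\mathrm{GS}^\pi$ for any $\pi$. For every algorithm and all integers $1\le t\le T$, there are an instance with $\Delta_f(\mu)\ge\Delta$ and a player $p_i$ such that*

$$\mathbb P\left(R_i(T)\ge t/4\right)\ge\frac14\exp\left(-38\Delta^2t/K\right).$$

*The worst-case expected regret is $\Omega(\min\{T,K/\Delta^2\})$. For $\delta<1/16$, on some such instance the regret is $\Omega(\min\{T,K\log(1/\delta)/\Delta^2\})$ with probability greater than $\delta$.*

If $f$ is also tail-invariant, Proposition 4.3 matches the last bound up to an absolute constant when $\delta\le\Delta/K$. Explore-then-commit is then optimal.

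**Corollary 6.2.** *There is an absolute constant $c$ with the following property. Fix $N$ and $C\ge cN^2$, and let $K$ be sufficiently large. A strategy-proof and non-wasteful rule $f$ admits, for each $T\ge2$, an algorithm with*

$$\max_iReg_i(T)\le C\left(1/\Delta_f(\mu)^2+K/\Delta_f(\mu)\right)\log T\quad\text{on all instances}$$

*if and only if $f=\mathrm{GS}^\pi$ for some $\pi$.*

*Proof.* Sufficiency follows from Theorem 4.1 and Proposition 4.2. For necessity, take $\Delta=1/K$ and $T=K^3$. Theorem 6.1 gives regret $\Omega(K^3)$, while the displayed bound is $O(CK^2\log K)$. □

The hypotheses mention neither stability nor preferences of the arms. Both are consequences of the regret bound.

**Key idea of the proof.** Suppose that the winner of an arm can be changed by a third player promoting any one of $K/3$ arms. Then the argument sketched in the introduction applies. If this never happens, a contest between two players for an arm has a fixed winner, and these winners define a transitive ranking for each arm. We then take a minimal profile at which $f$ differs from the resulting GS rule. Strategy-proofness reduces the disagreement to two players with the same first choice, and minimality lets a third player change the winner.

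**Discussion on efficiency.** A Pareto efficient rule is non-wasteful. If it is also strategy-proof and meets the bound of Corollary 6.2, it is therefore an efficient GS rule. Its arm rankings then contain no cycle $p_i\succ_a p_k\succ_a p_j\succ_b p_i$ in the sense of Ergin [7]. Indeed, given such a cycle, let $P_i$ begin with $b,a$, let $P_j$ begin with $a,b$, and let $P_k$ begin with $a$ and a third arm. Give all other players distinct further arms as first choices. GS assigns $a$ to $p_i$ and $b$ to $p_j$, who would both gain by swapping. Efficiency, strategy-proofness and rate (1) are thus compatible only under acyclic priorities.

**Discussion on the logarithm.** The factor $\log T$ enters our lower bounds through guarantees with failure probability $1/T$, which Theorem 4.1 provides for GS. Our bounds in expectation have no such factor. They exclude finite-time bounds such as (1), but do not concern the limit of $Reg_i(T)/\log T$ on a fixed instance.

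## 7 Conclusion

Whether the number of arms can be removed from the $1/\Delta^2$ term depends on the rule being learned. Among regular rules, it can be removed exactly for the deferrable ones. Among strategy-proof and non-wasteful rules, it can be removed exactly for GS. It cannot be removed for any benchmark that improves on GS.

We have not optimized the factor $N^4$ in Theorem 5.1 or the requirement $K\ge3N^2$. Our results concern deterministic ordinal rules in one-to-one markets. Classifying randomized rules and rules with capacities remains open.

## A Proofs for Section 4

Draw the reward sequence of each player-arm pair in advance. Let $\mathcal F$ be the event that $|\hat\mu^q_{i,a}-\mu_{i,a}|\ge2^{-q}$ for some $i,a,q$. By Lemma D.1,

$$\mathbb P(\mathcal F)\le\sum_{q\ge1}\frac{\delta}{2q^2}\le\delta .$$

For $x\in[\Delta,1]$, let $q(x)$ be the least $q$ with $4\cdot2^{-q}\le x$. Then $2^{q(x)}<8/x$. For $q\le q(\Delta)$ we have $n_q\le3\cdot4^q\Lambda$, so

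$$n_{q(x)}\le192\Lambda/x^2,\qquad\sum_{q\le q(\Delta)}n_q\le256\Lambda/\Delta^2. \tag{2}$$

### A.1 Proof of Theorem 4.1

Work on $\neg\mathcal F$. A search never deletes its best candidate. A candidate whose mean is lower by at least $x\ge\Delta$ is deleted by the end of phase $q(x)$.

We first show by induction that each $L_i$ is always an initial segment of the true head $H_i(P)$. A search starts only if $F_i(L)=\emptyset$. Since $P$ extends $L$, this implies $f_i(P)\notin L_i$. The best candidate is therefore the next arm of the head, and it is the arm that gets appended. It beats every other candidate by at least $\Delta$, so no search samples beyond phase $q(\Delta)$.

It follows that a round spent on $F_i(L)$ adds no positive regret. Three kinds of rounds remain.

*Rounds in which $p_i$ searches and takes an arm.* Consider an arm $a$ with $d=\mu_{i,f_i(P)}-\mu_{i,a}>0$, so that $d\ge\Delta$. In every search the best candidate has mean at least $\mu_{i,f_i(P)}$. Hence $a$ is needed only in phases up to $q(d)$. Observations are kept across searches, so $a$ is taken at most $n_{q(d)}$ times in total. By (2), it costs at most $192\Lambda/d$. All arms together cost at most $192K\Lambda/\Delta$.

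*Rounds in which $p_i$ is not searching and is unmatched.* A searching player has then taken $F_i(L)$. This arm lies in $H_i(P)$, so it is one of the $N$ arms assigned by $f(P)$. Each player takes each such arm at most $n_{q(\Delta)}$ times while searching. There are thus at most $192N^2\Lambda/\Delta^2$ such rounds.

*Rounds in which $p_i$ searches and is unmatched.* Fix one search and one phase $q$. Choose an arm $a$ that $p_i$ needs in its last unmatched round of this phase up to time $T$. It needed $a$ in all earlier rounds of the phase as well. In each unmatched round of the phase, $a$ was therefore taken by a player in phase at most $q$, who had fewer than $n_q$ observations of $a$. This can happen at most $(N-1)n_q$ times. Summing over phases and at most $N$ searches gives at most $256N^2\Lambda/\Delta^2$ rounds.

An unmatched round costs at most 1, which proves the first bound. For $\delta=1/T$, the event $\mathcal F$ adds at most 1 to the expectation. If $T\ge K/\Delta$, then $\Lambda=O(\log T)$. Otherwise the regret is at most $T<K/\Delta$. □

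### A.2 Proof of Proposition 4.2

Run the rule on the lists $L$, letting a player drop out when its list is exhausted, and call the result $F(L)$. It suffices to show that every rejection in this run also occurs on every extension $P$. A player is then never rejected by an arm that it claims, so it ends with an arm at least as good.

For GS, the run on $L$ is the beginning of a valid run on $P$, and the order of proposals does not affect the outcome.

In step $s$ of the Boston mechanism, each unassigned player applies to its $s$-th arm, and each free arm permanently accepts its best applicant. We use induction on $s$. Suppose that every applicant in step $s$ on $L$ also applies in step $s$ on $P$, and that every arm taken before step $s$ on $L$ is also taken before step $s$ on $P$. An applicant rejected on $L$ faces either a taken arm or a better applicant, and so is rejected on $P$. An arm newly taken on $L$ has an applicant on $P$, and so is taken by the end of the step. Both hypotheses therefore hold for step $s+1$. □

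### A.3 Proof of Proposition 4.3

Explore in round-robin order, so that every pair has $n_q$ observations after $Kn_q$ rounds. At that time let $\hat P$ be the empirical profile, with ties broken arbitrarily. Commit to $f(\hat P)$ if the estimate of every arm in every head $H_i(\hat P)$ exceeds the next estimate by more than $2\cdot2^{-q}$.

On $\neg\mathcal F$, this test implies that each true ranking begins with $H_i(\hat P)$. Tail-invariance then gives $f(P)=f(\hat P)$. In phase $q(\Delta)$, each empirical ranking begins with $H_i(P)$, with the required separation. So $f(\hat P)=f(P)$ and the test succeeds. Exploration lasts at most $Kn_{q(\Delta)}\le192K\Lambda/\Delta^2$ rounds. □

## B Proof of Theorem 5.1

For a list profile $L$, let $\mathcal A(L)$ be the set of listed arms. For an extension $P$, let

$$D(P)=\{i:f_i(P)\in L_i\}.$$

The proof rests on the following lemma, which is proved at the end of this section.

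**Lemma B.1.** *Under the assumptions of Theorem 5.1, there are a list profile $L$, an extension $P$ and a random extension $Q$ with these properties.*

1. *Each $Q_k$ is obtained from $P_k$ by moving at most one arm $y_k\notin L_k$ to the position directly after $L_k$.*
2. *For every $k$ and $a$, the probability that $y_k=a$ is at most $4/K$.*
3. *Every realization satisfies $|D(P)\cup D(Q)|>|\mathcal A(L)|$.*

Define an instance $\mu$ inducing $P$ as follows. The arm of rank $s$ in $P_k$ has mean $1-(s-1)\Delta$ if $s\le|L_k|$, and mean $1/2-s\Delta$ if $|L_k|<s\le N+1$. The remaining arms have decreasing means in the open interval $(1/2-(N+2)\Delta,\ 1/2-(N+1)\Delta)$.

Obtain $\mu^Q$ by raising the mean of each moved arm to $1/2$. This instance induces $Q$, and each mean changes by at most $(N+2)\Delta\le2N\Delta$. All these instances have $\Delta_N\ge\Delta$. Since $f$ dominates a non-wasteful rule, they also have $\Delta_f\ge\Delta_N$.

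Let $T_{k,a}$ be the number of rounds in which $p_k$ is matched to $a$. By Lemma D.2 and property 2, the divergence from $\mu$ to $\mu^Q$, averaged over $Q$, is at most

$$2N^2\Delta^2\sum_k\sum_a\frac4K\,\mathbb E_\mu[T_{k,a}]\le\frac{8N^3\Delta^2T}{K}.$$

Fix a realization $Q$ whose divergence is at most this value.

Let $Z_i$ count the rounds in which $p_i$ is not matched within $L_i$. By property 3, in every round some player of $D(P)\cup D(Q)$ is not matched within its list. Define

$$E=\Big\{\sum_{i\in D(P)}Z_i\ge T/2\Big\}.$$

On the complement of $E$ we have $\sum_{i\in D(Q)}Z_i\ge T/2$. By Lemma D.2, one of the instances $\mu,\mu^Q$, with its own set $D$, satisfies

$$\mathbb P\Big(\sum_{i\in D}Z_i\ge T/2\Big)\ge\frac14\exp\left(-8N^3\Delta^2T/K\right). \tag{3}$$

On that instance, a player $i\in D$ has benchmark mean at least $1-N\Delta$. Its mean reward is at most $1/2$ in the rounds counted by $Z_i$, and at most 1 in the others. Hence

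$$R_i(T)\ge Z_i/2-N\Delta T\ge Z_i/2-T/(100N). \tag{4}$$

On the event in (3), some $i\in D$ has $Z_i\ge T/(2N)$, and so $R_i(T)\ge T/(8N)$.

If $T\le K/(8N^3\Delta^2)$, the probability in (3) is at least $1/(4e)>1/11$. Some $i\in D$ then has $\mathbb E[Z_i]\ge T/(22N)$. By (4), $Reg_i(T)\ge T/(44N)-T/(100N)\ge T/(80N)$. □

### B.1 Outside options

An *exit vector* for $L$ is a vector $o=(o_1,\dots,o_N)$ of distinct arms outside $\mathcal A(L)$. Exit vectors exist because $|\mathcal A(L)|\le N^2$. Write $(L,o)$ for the sequences obtained by appending $o_i$ to $L_i$.

**Lemma B.2.** *The rule $g$ has the same outcome at all extensions of $(L,o)$. This outcome gives each $p_i$ an arm of $L_i\cup\{o_i\}$.*

*Proof.* Take an extension in which every player ranks the exits of the other players last. These arms are outside its first $N$, so nobody receives another player's exit. By non-wastefulness, $p_i$ cannot receive an arm below $o_i$. All heads under $g$ thus lie within $(L,o)$, and tail-invariance applies. □

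Let $G(L,o)$ be this outcome, with the players who receive their exits left unmatched. Let $W(L,o)$ be the set of players matched in $G(L,o)$.

In what follows, claims and tentative matchings refer to $f$. Call $L$ *good* if $G(L,o)$ is a tentative matching for every exit vector $o$, and *bad* otherwise.

**Lemma B.3.** *A bad list profile exists. If $L$ is bad and has minimum total length, then every claim at $L$ is on the last arm of its list, and $|W(L,o)|=|\mathcal A(L)|$ for all $o$.*

*Proof.* Suppose that all list profiles are good. Given $P$, let $L$ consist of its heads under $g$. Tail-invariance gives $G(L,o)=g(P)$. Since $f$ dominates $g$, each $f_i(P)$ lies in $L_i$ and is a claim. So $g_i(P)$ is at least as good as $f_i(P)$, and the two are equal. Thus $f=g$, and this rule is deferrable, contrary to assumption.

Now let $L$ be bad of minimum total length. Form $M$ by cutting each claimant's list directly after its best claim, leaving the other lists unchanged. Suppose that $M\ne L$, so that $M$ is good.

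Let $o$ be any exit vector for $L$. It is also one for $M$. Every extension of $L$ extends $M$, so each best claim at $L$ is a claim at $M$. Hence $G(M,o)$ gives each claimant at $L$ an arm of $M_i$ at least as good as that claim. The other players have $M_i=L_i$. The heads under $g$ at $(M,o)$ are therefore initial segments of $(L,o)$, and tail-invariance gives $G(L,o)=G(M,o)$. This makes $L$ good, a contradiction. So $M=L$, and all claims are on last arms.

Finally, let $P'$ extend $(L,o)$. If $i\in W(L,o)$, then $g_i(P')\in L_i$, and domination makes $f_i(P')$ a claim. This claim is on the last arm of $L_i$, so $g_i(P')$ is that arm too. If $i\notin W(L,o)$, then $g_i(P')=o_i$. In both cases all of $L_i$ lies in the head of $p_i$ under $g$. By non-wastefulness every listed arm is assigned, necessarily to a member of $W(L,o)$. Each member receives exactly one listed arm, so the two sets have equal size. □

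### B.2 Proof of Lemma B.1

Take $L$ as in Lemma B.3 and write $W(o)=W(L,o)$. Note that $|\mathcal A(L)|\le N$. By domination, $W(o)\subseteq D(P')$ for every extension $P'$ of $(L,o)$.

*Case 1: $W(o)$ is the same set $W$ for all $o$.* Every claim is on a last arm, so a member of $W$ always receives an arm at least as good as its claim. Since $L$ is bad, some $i\notin W$ has a claim. Let $P$ be an extension with $i\in D(P)$.

Draw $o$ uniformly from the exit vectors, and obtain $Q$ by moving each $o_k$ directly after $L_k$. Each $o_k$ is uniform on at least $K-N$ arms, which gives property 2. Moreover, $D(P)\cup D(Q)$ contains $W\cup\{i\}$, which has size $|\mathcal A(L)|+1$.

*Case 2: $W(o)$ depends on $o$.* There are at least $3N$ unlisted arms. Any two exit vectors are therefore joined by single-coordinate changes, passing through a vector disjoint from both. So there are $k$ and $o_{-k}$ for which $x\mapsto W(x,o_{-k})$ is not constant. The domain of this map has at least $K-2N\ge K/2$ arms.

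Choose $x$ whose value is taken on at most half of the domain, and let $P$ extend $(L,(x,o_{-k}))$. Draw $y$ uniformly from the at least $K/4$ arms with a different value. Obtain $Q$ by moving $y$ directly after $L_k$ in $P_k$. Then $D(P)\cup D(Q)$ contains the two distinct sets $W(x,o_{-k})$ and $W(y,o_{-k})$. Each has size $|\mathcal A(L)|$, so their union is larger. □

## C Proof of Theorem 6.1

At a given profile, call an arm *private* for $p_i$ if it is not among the first $N$ arms of any other player. A non-wasteful rule never gives such an arm to another player. It therefore gives $p_i$ an arm at least as good as each of its private arms.

**Definition C.1.** A *pivot* consists of a profile $P$, an arm $a$, distinct players $p_i,p_j,p_k$, a set $Y$ of at least $K/3$ arms outside $H_k(P)$, and profiles $(P^y)_{y\in Y}$. Writing $h=|H_k(P)|$, we require the following for some positive $r\in\{h-1,h\}$.

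1. Players $p_i$ and $p_j$ rank $a$ first, and $f_j(P)=a$.
2. Each $P^y$ differs from $P$ only in the ranking of $p_k$. This ranking begins with $H_k(P)$, with $y$ inserted at position $r$.
3. At each $P^y$, arm $y$ is private for $p_k$, and $f_i(P^y)=a$.

By Lemmas C.2 and C.3 below, a strategy-proof and non-wasteful rule without a pivot is a GS rule. So $f$ has a pivot. We turn it into a lower bound by hiding one better arm among many, as in [19].

Define an instance $\mu$ inducing $P$.

- Every player other than $p_k$ has mean 1 at rank 1, mean $1/2-(s-2)\Delta$ at ranks $2\le s\le N+1$, and positive decreasing means afterwards.
- Player $p_k$ has mean $1/2-2s\Delta$ at ranks $s\le h$. Its other arms have decreasing means in $J=[\beta-\Delta/\sqrt K,\ \beta]$, where $\beta=1/2-(2h+1)\Delta$.

All means are positive because $\Delta\le1/(8N)$ and $h\le N$.

To obtain $\mu^y$, set the mean of $p_k$ on $y$ to $1/2-(2r-1)\Delta$. Reassign its other means outside $H_k(P)$ within $J$ so that they follow $P^y_k$. Then $\mu^y$ induces $P^y$. The mean of $y$ changes by at most $5\Delta$, and every other mean changes by at most $\Delta/\sqrt K$.

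The head of $p_k$ has length $h$ at $P$, and length at most $r$ at $P^y$ because $y$ is private. The other heads have length at most $N$. Hence all these instances have $\Delta_f\ge\Delta$.

Under $\mu$, some $y\in Y$ is matched to $p_k$ at most $3t/K$ times in expectation during the first $t$ rounds. By Lemma D.2, the divergence from $\mu$ to $\mu^y$ over these rounds is at most

$$\frac{25\Delta^2}{2}\cdot\frac{3t}{K}+\frac{\Delta^2}{2K}\cdot t=\frac{38\Delta^2t}{K}.$$

Let $E$ be the event that $p_j$ holds $a$ in at most $t/2$ of the first $t$ rounds. Under $\mu$, player $p_j$ has nonnegative regret in every round, and regret at least $1/2$ in every round without $a$. So $E$ implies $R_j(T)\ge t/4$. Under $\mu^y$, the same reasoning shows that the complement of $E$ implies $R_i(T)\ge t/4$. Lemma D.2 now gives the probability bound.

Since these regrets are nonnegative, $t=\min\{T,\lfloor K/(38\Delta^2)\rfloor\}$ gives the bound in expectation. The choice $t=\min\{T,\lfloor K\log(1/\delta)/(76\Delta^2)\rfloor\}$ gives probability at least $\sqrt\delta/4>\delta$. □

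### C.1 Recovering the preferences of the arms

Call an arm *fresh* if it is among nobody's first $N$ arms. Every profile has at least $K-N^2\ge2K/3$ fresh arms. Let $\ell_i(P)$ be the number of arms that $p_i$ ranks above its best private arm, capped at $N$. We use the following observation.

$(\ast)$ *If $p_k$ changes its ranking and only fresh arms enter its first $N$, then $\ell_i$ does not increase for any $i\ne k$.*

Indeed, if $\ell_i<N$, then the best private arm of $p_i$ is among its first $N$. This arm is not fresh, so it stays private.

An *$(a,i,j)$-duel* is a profile in which $p_i$ and $p_j$ rank $a$ first, $\ell_i=\ell_j=1$, and $\ell_k=0$ for every other player. The other players then receive their first choices. By non-wastefulness, one of $p_i,p_j$ receives $a$. We call that player the winner.

**Lemma C.2.** *If $f$ has no pivot, then all $(a,i,j)$-duels have the same winner. Writing $p_i\succ_ap_j$ when the winner is $p_i$ defines a strict ranking of the players for each arm $a$.*

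*Proof.* Suppose that two duels $P,P'$ have different winners. Since $K\ge3N^2$, there is a duel $P''$ in which, apart from $a$, the players' first $N$ arms are pairwise disjoint and avoid all first $N$ arms of $P$ and $P'$. Every profile that takes each ranking from $P$ or $P''$ is a duel. The same holds for $P'$ and $P''$.

Changing one ranking at a time, we find two duels with different winners that differ only for one player $p_k$. We have $k\notin\{i,j\}$, since otherwise $p_k$ could misreport in the duel it loses and obtain its first choice.

Fix the other rankings. Let $U$ be the set of arms outside the other players' first $N$, so that $|U|\ge K-N^2+1$. Call a ranking of $p_k$ *admissible* if it completes a duel. Every admissible ranking begins with an arm of $U$, and every ranking whose first $N$ arms lie in $U$ is admissible. For distinct $x,y\in U$, fix an admissible ranking $\rho^{y,x}$ that begins with $y,x$. There are two cases.

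- For some $x$, both winners occur among the admissible rankings that begin with $x$. Choose one of these rankings, $\rho$, whose winner differs from the winner at $\rho^{y,x}$ for at least half of the arms $y\in U\setminus\{x\}$.
- Otherwise, the winner is a nonconstant function of the first arm. Choose $x$ such that at least half of $U$ gives the other winner. Let $\rho$ be any admissible ranking that begins with $x$.

In both cases, the winner at $\rho$ differs from the winner at $\rho^{y,x}$ for at least $(|U|-1)/2\ge K/3$ arms $y$. After exchanging the names $i,j$ if necessary, this is a pivot with $h=r=1$, a contradiction.

It remains to prove transitivity. If it fails, some three players form a cycle under $\succ_a$. Take a profile in which these three rank $a$ first and the players' first $N$ arms are otherwise pairwise disjoint. One of the three, say $p_j$, receives $a$. Among the other two, let $p_i$ satisfy $p_i\succ_ap_j$, and let $p_k$ be the third. Player $p_k$ receives its second arm.

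By $(\ast)$, moving any fresh arm to the top of $p_k$'s ranking produces an $(a,i,j)$-duel, which $p_i$ wins. This is a pivot with $h=2$ and $r=1$, again a contradiction. □

### C.2 Identifying the rule

**Lemma C.3.** *If $f$ has no pivot, then $f=\mathrm{GS}^\pi$ for the rankings $\pi=(\succ_a)_{a\in\mathcal K}$ of Lemma C.2.*

*Proof.* Write $g=\mathrm{GS}^\pi$. Both rules are strategy-proof and non-wasteful. Suppose they differ, and choose $P$ with $f(P)\ne g(P)$ that minimizes $\sum_i\ell_i(P)$.

*Step 1: the rules agree for every player with $\ell_k\ne1$.* If $\ell_k=0$, both rules give $p_k$ its first choice. Suppose that $\ell_k\ge2$ and the two outcomes of $p_k$ differ. Let $b$ be the better one, which is among its first $N$ arms.

Let $P'$ replace $P_k$ by a ranking that begins with $b$ and then $N-1$ fresh arms. Then $\ell_k(P')\le1$. By $(\ast)$ and minimality, $f(P')=g(P')$.

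The rule that gives $b$ to $p_k$ at $P$ also does so at $P'$, since otherwise $p_k$ would gain at $P'$ by reporting $P_k$. The other rule does not give $b$ to $p_k$ at $P'$, since otherwise $p_k$ would gain at $P$ by reporting $P'_k$. This contradicts $f(P')=g(P')$.

*Step 2: the rules disagree on a common first choice.* Take a player whose outcomes differ. By Step 1, one rule gives it its first choice $a$, and the other gives it its private second choice. By non-wastefulness, the latter rule gives $a$ to another player. The outcomes of that player also differ, so it too has $\ell=1$. Its second choice is private and thus is not $a$. Hence its first choice is $a$.

Name the two players so that $f_j(P)=a$ and $g_i(P)=a$. Stability of $g(P)$ gives $p_i\succ_ap_j$.

*Step 3: a third player yields a pivot.* By Lemma C.2, $P$ is not an $(a,i,j)$-duel. So $\ell_k(P)\ge1$ for some $k\notin\{i,j\}$. Let $h=|H_k(P)|$, which is at most $\ell_k(P)+1$. Set $r=\min\{h,\ell_k(P)\}$, so that $r\ge1$ and $r\in\{h-1,h\}$.

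For each fresh arm $y$, obtain $P^y$ by moving $y$ to position $r$ of $P_k$. Then $y$ is private for $p_k$, and $\ell_k(P^y)\le r-1<\ell_k(P)$. By $(\ast)$ and minimality, $f(P^y)=g(P^y)$.

In a run of GS on $P^y$, no player goes beyond its first $N$ arms. So only $p_k$ can propose to $y$, and it never goes beyond $y$. Deleting this proposal, if it occurs, leaves the beginning of a valid run on $P$. Since $g_i(P)=a$, arm $a$ never rejects $p_i$ in such a run. Therefore $f_i(P^y)=g_i(P^y)=a$ for every fresh $y$. This is a pivot, a contradiction. □

## D Technical Lemmas

**Lemma D.1** (Corollary 5.5 in [15]). *The average of $n$ independent 1-subgaussian variables with mean $m$ differs from $m$ by at least $\varepsilon$ with probability at most $2\exp(-n\varepsilon^2/2)$.*

**Lemma D.2** (Lemma 15.1 and Theorem 14.2 in [15], with partial matchings as actions). *Fix an algorithm and two unit-variance Gaussian instances $\mu,\mu'$. Let $\mathbb P_\mu,\mathbb P_{\mu'}$ be the laws of the first $t$ rounds, and let $T_{i,a}$ count the matches of $p_i$ to $a$ in those rounds. Then*

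$$\mathrm{KL}(\mathbb P_\mu,\mathbb P_{\mu'})=\frac12\sum_{i,a}\mathbb E_\mu[T_{i,a}]\,(\mu_{i,a}-\mu'_{i,a})^2,$$

*and every event $E$ determined by those rounds satisfies*

$$\mathbb P_\mu(E)+\mathbb P_{\mu'}(\neg E)\ge\tfrac12\exp\left(-\mathrm{KL}(\mathbb P_\mu,\mathbb P_{\mu'})\right).$$
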